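\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}
\newcommand{\ep}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{\bf Can sterile males change the outcome of a \textit{Wolbachia} release?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Sterile males and \textit{Wolbachia}-infected mosquitoes are usually studied as alternative tools. We put both in the egg--adult model of Almeida, Duprez, Privat and Vauchelet, and ask whether sterile males, which lower the fertility of all females by the same factor, can change which population prevails. We assume that the infected strain is viable and that sterile males are shorter-lived than the other adults. The answer depends on how the exit rate $a$ from the egg stage compares with the death rates $d<D$ of uninfected and infected adults.

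We find the exact level of cytoplasmic incompatibility above which a temporary release of infected mosquitoes, supported by sterile males for an unlimited time, can replace the wild population. It is lower than the classical level if and only if $a<\sqrt{dD}$. In the bistable case, a temporary release of sterile males can restore the wild equilibrium from every mixed population if and only if $a\geq a_c$, for an explicit $a_c\leq d$. Finally, consider initial states on the line through the coexistence and invasion equilibria. If $a\geq D$, sterile males never rescue a failing infection. If $a<d$ and the fitness costs are small, we identify to leading order the interval of frequencies in which they can impose either outcome.
\end{abstract}

\section{Introduction}

Two kinds of mosquitoes are reared and released against the \textit{Aedes} vectors of dengue. Sterile males divert matings and make the population shrink. Mosquitoes infected with \textit{Wolbachia} are poor vectors and are meant to take the place of the wild ones. They benefit from cytoplasmic incompatibility, which destroys a fraction $s_h$ of the eggs from crosses between uninfected females and infected males. They also have a lower fecundity and a shorter life, so the infection spreads only above a threshold frequency $\theta$ \cite{CW}.

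Almeida, Duprez, Privat and Vauchelet \cite{ADPV} derived models of the two techniques from a single life cycle and optimized each one separately. For reduced models, the optimal releases are described in \cite{APSV,ADPV2}. Feedback laws that eliminate a population with sterile males are built in \cite{AAC,Bliman}.

Since the two models of \cite{ADPV} describe the same population, one may ask what happens when the techniques meet. Suppressing the wild population \emph{before} releasing infected mosquitoes raises their initial frequency, and this has been studied numerically \cite{Xue,Qu}. Our question is about the time \emph{after} the release, when sterile males act on both strains in the same way. Can they still save an infection that would be lost, or remove one that has spread?

They can do both, under conditions that we determine for a viable strain and short-lived sterile males. Let $a$ be the exit rate from the egg stage, and let $d<D$ be the death rates of uninfected and infected adults.
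\begin{itemize}
\item There is an explicit $\theta_*\leq\theta$ such that an infection whose frequency stays bounded below $\theta_*$ dies out, whatever the sterile releases. Replacement is achievable, with sterile releases of unlimited duration, if and only if $\theta_*<1$. One has $\theta_*<\theta$ exactly when $a<\sqrt{dD}$ (Theorems \ref{th:barrier} and \ref{th:strain}).
\item In the bistable case, sterile males can undo every incomplete replacement if and only if $a\geq a_c$, where $a_c\leq d$ is explicit (Theorem \ref{th:undo}).
\item On a natural line of initial states, they never rescue a failing infection if $a\geq D$. If $a<d$ and the fitness costs are small, the threshold opens into an interval where they decide the outcome (Theorems \ref{th:norescue} and \ref{th:window}).
\end{itemize}

The mechanism is known in its static form. In a growing population mothers are young, so a shorter life is a smaller handicap. The resulting dependence of the threshold on the growth rate appears in Turelli's work on overlapping generations \cite{Turelli}, which is the closest to ours; see also \cite{Hancock}. Periodic environments are treated in \cite{NNV} for a scalar frequency equation. Growth rates of stage-structured populations are approximated in \cite{MSS} for slow and for fast fluctuations. Here the birth rate is an arbitrary function of time and the stage structure need not be near equilibrium. To our knowledge, sharp criteria valid for all such controls are new. The main step is an inequality between the two strains (Lemma \ref{lem:key}). It was suggested by the Riccati estimates on Lyapunov exponents of one-dimensional Schr\"odinger operators \cite{DS}, but its proof is self-contained.

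Section \ref{sec:model} presents the model and Section \ref{sec:results} states the results. Section \ref{sec:num} evaluates the thresholds for parameters taken from \cite{ADPV}, and Section \ref{sec:disc} discusses the limits of the analysis. All proofs are in the Appendix.

\section{Mathematical modelling}\label{sec:model}

\subsection{One model for the two techniques}

Let $E_u,E_i$ be the densities of uninfected and infected eggs, $F_u,F_i$ those of females, and $M_s$ that of sterile males. As in \cite{ADPV}, each strain has as many males as females. We set
$$
E=E_u+E_i,\qquad N=F_u+F_i,\qquad p=\frac{F_i}{N},\qquad n=\frac{\gamma M_s}{N},
$$
where $\gamma$ is the competitiveness of sterile males. A female meets a fertile male with probability $1/(1+n)$, and this male is infected with probability $p$. If infected adults are released at rate $u$ and sterile males at rate $v$, we obtain
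\begin{equation}\label{sys}
\left\{
\begin{aligned}
E_u'&=(1-s_hp)BF_u-aE_u, & F_u'&=\mu E_u-dF_u,\\
E_i'&=\eta BF_i-aE_i, & F_i'&=\mu E_i-DF_i+u,\\
M_s'&=v-\delta_sM_s, & B&=\frac{\beta}{1+n}\Big(1-\frac EK\Big),
\end{aligned}
\right.
\end{equation}
with $M_s(0)=0$. In the notation of \cite{ADPV},
$$
\beta=\beta_E,\qquad a=\tau_E+\delta_E,\qquad \mu=\nu\beta_F,\qquad d=\delta_F,\qquad D=\delta d .
$$
The replacement model of \cite{ADPV} is the case $v=0$, and its sterile insect model is the case $E_i=F_i=u=0$. All parameters are positive, and throughout the paper we assume
\begin{equation}\label{H}
\eta<1<\delta,\qquad s_h\leq1,\qquad \eta\mu\beta>aD,\qquad \delta_s>D .
\end{equation}
Thus the infection is costly but viable, and sterile males are the shortest-lived adults.

The controls $u,v$ are nonnegative, bounded and measurable on $[0,\infty)$; no particular bound is prescribed. A control is \emph{temporary} if it has compact support. We write $X=(E_u,F_u,E_i,F_i)$, and we denote by
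$$
\Omega=\{X\in(0,\infty)^4:\ E<K\}
$$
the set of mixed populations. We say that \emph{the infection is lost} if $(E_i,F_i)\to0$ as $t\to\infty$. We say that \emph{replacement occurs} if $(E_u,F_u)\to0$ and $\liminf F_i>0$.

\subsection{Equilibria and thresholds}

Without releases there is a wild equilibrium $X_U$, with $E_u=K(1-\frac{ad}{\mu\beta})$ and no infection. There is also an invasion equilibrium $X_W$, with $E_i=K(1-\frac{aD}{\eta\mu\beta})$ and no wild mosquitoes.

If $B$ is constant and both strains grow like $e^{\zeta t}$, then \eqref{sys} forces $p=\vartheta(\zeta)$, where
\begin{equation}\label{vartheta}
\vartheta(\zeta)=\frac{1-\eta\,\xi(\zeta)}{s_h},\qquad \xi(\zeta)=\frac{\zeta+d}{\zeta+D}\qquad(\zeta>-D).
\end{equation}
This decreasing function is the growth-dependent threshold mentioned in the Introduction. The classical threshold is
$$
\theta=\vartheta(0)=\frac{1-\eta/\delta}{s_h},
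$$
and we call $\theta<1$ the \emph{bistable case}.

For $0<q\leq1$, let $X^q$ be the state defined by
$$
p=q,\qquad \mu E_u=dF_u,\qquad \mu E_i=DF_i,\qquad E=K\Big(1-\frac{aD}{\eta\mu\beta}\Big).
$$
These states lie on a straight line, and $X^1=X_W$. On this line, $\theta$ is exactly the threshold of the uncontrolled system.

\begin{lemma}\label{lem:line}
Let $\theta<1$ and $u=v=0$. Then $X^\theta$ is an equilibrium. The solution starting from $X^q$ tends to $X_U$ if $q<\theta$ and to $X_W$ if $q>\theta$.
\end{lemma}

Two other thresholds will appear. Let $\lambda>0$ be the growth rate of the infected strain in an empty habitat, given by $(\lambda+a)(\lambda+D)=\eta\mu\beta$. We set
\begin{equation}\label{thetalow}
\theta_*=\frac1{s_h}\Big(1-\eta\,\frac{d+\lambda/\chi}{D+\lambda}\Big),\qquad
\chi=\begin{cases}1&\text{if }a\leq d,\\ a^2/d^2&\text{if }d\leq a\leq\sqrt{dD},\\ \delta&\text{if }a\geq\sqrt{dD}.\end{cases}
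\end{equation}
We also set $\theta^*=\vartheta(-a)$ if $a<D$, and $\theta^*=+\infty$ otherwise. Then $0<\theta_*\leq\theta<\theta^*$, and $\theta_*=\theta$ if and only if $a\geq\sqrt{dD}$.

\section{Towards a combined strategy}\label{sec:results}

\subsection{Which strains can replace the wild population?}

The first result limits the help that sterile males can give. Its proof, like the following ones, is given in the Appendix.

\begin{theorem}\label{th:barrier}
Assume \eqref{H}. Let $X(0)\in\Omega\cup\{X_U\}$, let $u$ be temporary and let $v$ be arbitrary.
\begin{itemize}
\item[(i)] If $p(t)\leq\theta_*$ for all large $t$, then $F_i\leq CF_u^k$ for some constant $C$, where $k\geq1$ is given by \eqref{k} below.
\item[(ii)] If $\limsup_{t\to\infty}p(t)<\theta_*$, then the infection is lost.
\end{itemize}
\end{theorem}

The same number $\theta_*$ decides which strains can be established.

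\begin{theorem}\label{th:strain}
Assume \eqref{H} and let $X(0)=X_U$. There exist a temporary control $u$ and a control $v$ for which replacement occurs if and only if $\theta_*<1$, that is,
$$
s_h>1-\eta\,\frac{d+\lambda/\chi}{D+\lambda}.
$$
In that case $v$ can be chosen so that the ratio $n$ is eventually periodic. If $s_h<1-\eta/\delta$, replacement never occurs when both $u$ and $v$ are temporary.
\end{theorem}

So, if $a<\sqrt{dD}$, some strains that cannot replace the wild population on their own do so under repeated sterile campaigns. If $a\geq\sqrt{dD}$, no schedule of sterile releases enlarges the set of usable strains.

The reason is easiest to see when $a<d$. While births are blocked, both strains survive as eggs and decay at the same rate $a$. During the rebound, the shorter life of infected adults matters little. Alternating the two phases therefore hides part of the cost of the infection.

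\subsection{Undoing a replacement}

In the bistable case, the inequality $\theta^*\geq1$ is equivalent to $a\geq a_c$, where
$$
a_c=\frac{\eta d-(1-s_h)D}{\eta-(1-s_h)}\in(0,d].
$$
For complete incompatibility, $a_c=d$.

\begin{theorem}\label{th:undo}
Assume \eqref{H}, $\theta<1$ and $u=0$.
\begin{itemize}
\item[(i)] If $a\geq a_c$, then for every $X(0)\in\Omega$ there is a temporary $v$ such that $X(t)\to X_U$. If $a>a_c$, then $\|v\|_\infty$ and $\int_0^\infty v$ can be bounded in terms of the parameters and of an upper bound for $N(0)$ only.
\item[(ii)] If $a<a_c$, let $\pi\in(\theta^*,1)$ and $r=(1-\pi)/\pi$. The set
$$
\mathcal O_\pi=\Big\{X\in\Omega:\ \mu E_i\geq(D-a)F_i,\quad F_u\leq rF_i,\quad E_u\leq\frac{d-a}{D-a}\,rE_i\Big\}
$$
contains all points of $\Omega$ close to $X_W$ and is positively invariant for every $v$. If $X(0)\in\mathcal O_\pi$ and $v$ is temporary, then $X(t)\to X_W$.
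\end{itemize}
\end{theorem}

When $a>a_c$, the stock in (i) stays bounded however few wild mosquitoes remain.

\subsection{Rescuing a failing infection}

We now start from $X^q$, so that Lemma \ref{lem:line} gives the outcome without sterile males. If the egg stage is short, they cannot raise a subthreshold frequency even for a moment.

\begin{theorem}\label{th:norescue}
Assume \eqref{H}, $\theta<1$, $u=0$ and $a\geq D$. Let $X(0)=X^q$ with $q\leq\theta$. Then, for every $v$, one has $p(t)\leq q$ for all $t\geq0$. If $q<\theta$, the infection is lost.
\end{theorem}

If the egg stage is long, then $\theta_*$ and $\theta^*$ are the true thresholds of the controlled system in the limit of small fitness costs. This holds for every $s_h$.

\begin{theorem}\label{th:window}
Fix $\omega\in(0,1)$ and all the parameters except $\eta$ and $\delta$, with $a<d<\delta_s$ and $\mu\beta>ad$. If $\eta<1<\delta$ are close enough to $1$, the following holds for $u=0$ and $X(0)=X^q$, $0<q<1$.
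\begin{itemize}
\item[(i)] If $q\leq(1-\omega)\theta_*$, the infection is lost for every $v$. If $q\geq(1+\omega)\theta_*$, then $X(t)\to X_W$ for some temporary $v$.
\item[(ii)] If $q\leq(1-\omega)\theta^*$, then $X(t)\to X_U$ for some temporary $v$. If $q\geq(1+\omega)\theta^*$, then $X(t)\to X_W$ for every temporary $v$.
\end{itemize}
\end{theorem}

The three thresholds tend to $0$ in this limit, but their ratios need not tend to $1$. For instance, if $1-\eta=o(\delta-1)$, then
$$
\frac{\theta_*}{\theta}\sim\frac{d}{d+\lambda},\qquad \frac{\theta^*}{\theta}\to\frac{d}{d-a}.
$$

\section{Numerical values}\label{sec:num}

We evaluate the formulas above with the values of \cite[Tables 1 and 2]{ADPV}: $\beta=10$, $\nu=1/2$, $d=0.04$, $\delta=1.25$, $\eta=0.95$, $s_h=0.9951$ and $\delta_s=0.12$. They give
$$
a_c\approx0.03995,\qquad \sqrt{dD}\approx0.0447,\qquad D=0.05 .
$$
The intervals listed there allow $0.028\leq a\leq0.296$, so all these transitions fall within the reported range. The first row of Table \ref{tab} uses the values of $(\tau_E,\delta_E,\beta_F)$ chosen in \cite{ADPV}. The second uses the lower ends of their intervals.

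\begin{table}[ht]
\centering
\begin{tabular}{|c|c|c|c|c|c|}
\hline
$(\tau_E,\delta_E,\beta_F)$&$a$&$\theta_*$&$\theta$&$\theta^*$&\textit{Critical $s_h$}\\\hline
$(0.05,\ 0.03,\ 0.01)$&0.08&0.241&0.241&$+\infty$&0.240\\\hline
$(0.005,\ 0.023,\ 0.005)$&0.028&0.108&0.241&0.484&0.107\\\hline
\end{tabular}
\caption{Thresholds for a short and a long egg stage. The last column is the bound of Theorem \ref{th:strain}.}
\label{tab}
\end{table}

In the first row, sterile males cannot rescue an infection starting from $X^q$ with $q<\theta$, and they can undo any incomplete replacement. In the second row, an advanced replacement withstands every campaign, and periodic campaigns more than halve the incompatibility needed for replacement.

\section{Discussion and conclusion}\label{sec:disc}

Sterile males select between the two strains although they do not distinguish them, and the length of the egg stage determines which outcomes they can force. When eggs outlast adults, an advanced replacement is safe from sterile campaigns and a weak strain can profit from them. When eggs are short-lived, sterile campaigns can remove the infection and cannot establish a weaker strain. A reduction based on a fast egg stage sees only the second regime.

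The impossibility results hold for every schedule. The constructions, however, may bring the population to very low densities, where demographic noise, mating failure and immigration are no longer negligible. They show what the model allows and are not proposed as field protocols. We have not tried to minimize their cost, nor to respect a prescribed release capacity. As in \cite{ADPV}, the infection does not affect egg survival, and a strain that does would have other thresholds.

Some questions remain open. For $a<D$ and fixed fitness costs, we have not determined the smallest $q$ from which an infection can be rescued. In particular, we do not know whether $X^q$ with $q<\theta$ can be rescued when $\sqrt{dD}\leq a<D$. It would also be useful to know what replaces the geometric mean when the larval and pupal stages are kept.

\appendix

\section{Preliminary lemmas}

We write $c=1-s_hp$. The letters $C$ and $\kappa$ denote positive constants that may change from line to line. ``Comparison'' means the comparison principle for cooperative differential systems \cite[Chapter 3]{Smith}.

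\begin{proof}[Proof of Lemma \ref{lem:line}]
At $X^q$ we have $B=aD/(\eta\mu)$. Hence, for $q<1$, $F_u'=E_i'=F_i'=0$ and $E_u'$ has the sign of $\theta-q$. The uncontrolled system is cooperative in the variables $(-E_u,-F_u,E_i,F_i)$, and $X'$ solves its linearization. So the four components are monotone in time. The frequency $p$ is nondecreasing if $q>\theta$ and nonincreasing if $q<\theta$. The solution is bounded, so it converges to an equilibrium. An equilibrium containing both strains has $p=\theta$. The limit is therefore $X_W$ in the first case and $X_U$ in the second.
\end{proof}

Part (ii) of the next lemma lets us use $n$ as the control. Prescribing the ratio of sterile to fertile males is a standard device, see \cite{AAC,Bliman}.

\begin{lemma}\label{lem:basic}
Let $X(0)\in\Omega\cup\{X_U\}$.
\begin{itemize}
\item[(i)] The solution is bounded and $0<B\leq\beta$. If $n$ is bounded, then $\inf B>0$. Wherever $v=0$, one has $n'\leq-(\delta_s-D)n$.
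\item[(ii)] Let $\tilde n\geq0$ be bounded and Lipschitz, with $\tilde n(0)=0$ and $\tilde n'\geq-(\delta_s-D)\tilde n$. For each $u$ there is a control $v$ for which $n=\tilde n$.
\item[(iii)] Let $u$ and $v$ be temporary. If $(E_u,F_u)\to0$ and $F_i\not\equiv0$, then $X\to X_W$. If $(E_i,F_i)\to0$ and $p\to0$, then $X\to X_U$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Positivity and the inequality $E<K$ are preserved, so $N$ is bounded. The function $x=1-E/K$ satisfies $x'\geq a-(a+\beta N/K)x$, hence $\inf x>0$. The last claim follows from $N'\geq-DN$.

(ii) Solve the equations for $X$ with $n=\tilde n$. Then put $M_s=\tilde nN/\gamma$ and $v=M_s'+\delta_sM_s$. This $v$ is bounded, and $\gamma v\geq(\tilde n'+(\delta_s-D)\tilde n)N\geq0$.

(iii) By (i), $n\to0$. In the first case, for every small $\ep>0$ and large $t$,
$$
\beta(1-\ep)(1-\ep-E_i/K)_+\leq B\leq\beta(1-E_i/K).
$$
So $(E_i,F_i)$ lies between positive solutions of two autonomous logistic egg--adult systems. Such a system converges to its positive equilibrium when it has one \cite[Theorem 2.1]{AAC}. We conclude by letting $\ep\to0$. The second case is identical.
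\end{proof}

\paragraph{Growth rates and ratios.}
Let $u=0$ and $X\in\Omega$, and put
$$
P(z)=(z+a)(z+d),\qquad Q(y)=(y+a)(y+D).
$$
The growth rates $z=F_u'/F_u=\mu E_u/F_u-d$ and $y=F_i'/F_i=\mu E_i/F_i-D$ solve
\begin{equation}\label{riccati}
z'=c\mu B-P(z),\qquad y'=\eta\mu B-Q(y).
\end{equation}
In particular $y>-D$ and, for $t\geq t_0$,
\begin{equation}\label{ybounds}
\min(y(t_0),-a)\leq y(t)\leq\max(y(t_0),\lambda).
\end{equation}
The ratios $r_E=E_u/E_i$ and $r_F=F_u/F_i$ solve
\begin{equation}\label{ratios}
r_E'=\frac{\mu B}{y+D}\,(c\,r_F-\eta r_E),\qquad r_F'=(y+D)r_E-(y+d)r_F,
\end{equation}
with $c=1-s_h/(1+r_F)$. If $B$ and $y$ are regarded as given functions of time, this system is cooperative.

\begin{lemma}\label{lem:cone}
Let $\zeta>-D$, $\pi\in(0,1)$ and $r=(1-\pi)/\pi$. Let $I$ be an interval with first point $t_0$.
\begin{itemize}
\item[(i)] Suppose that $y\geq\zeta$ on $I$ and $\pi>\vartheta(\zeta)$. If $r_E\leq\xi(\zeta)r$ and $r_F\leq r$ at $t_0$, the same holds on $I$. If also $B\geq b>0$ on $I$, then $r_E,r_F\leq Ce^{-\kappa(t-t_0)}$ on $I$.
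\item[(ii)] Suppose that $y\leq\zeta$ on $I$ and $\pi<\vartheta(\zeta)$. If $r_E,r_F\geq r$ at $t_0$, then $p\leq\pi$ on $I$. If also $B\geq b>0$ on $I$, then $r_E,r_F\geq C^{-1}e^{\kappa(t-t_0)}$ on $I$.
\end{itemize}
The constants depend only on the parameters, on $\zeta,\pi,b$ and on an upper bound for $y$.
\end{lemma}

\begin{proof}
Let $c_\pi=1-s_h\pi>0$. At the point $r(\xi,1)$, the right-hand side of \eqref{ratios} equals $r$ times
\begin{equation}\label{vector}
\Big(\frac{\mu B}{y+D}(c_\pi-\eta\xi),\ \ (y+D)\xi-(y+d)\Big).
\end{equation}
For $\xi<1$ the second entry decreases in $y$, and at $y=\zeta$ it equals $(\zeta+D)(\xi-\xi(\zeta))$.

(i) Here $c_\pi/\eta<\xi(\zeta)<1$. So $r(\xi(\zeta),1)$ is a supersolution, which proves the first claim and gives $c\leq c_\pi$ on $I$. Thus $(r_E,r_F)$ is a subsolution of the linear system obtained by replacing $c$ with $c_\pi$. Take $\xi\in(c_\pi/\eta,\xi(\zeta))$. If $B\geq b$, both entries of \eqref{vector} are less than a negative constant. Hence $Ce^{-\kappa(t-t_0)}(\xi,1)$ is a supersolution of the linear system for small $\kappa$.

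(ii) Take $\xi$ with $\max(0,\xi(\zeta))<\xi<\min(1,c_\pi/\eta)$. Both entries of \eqref{vector} are then positive. So $r(\xi,1)$ is a subsolution and $c\geq c_\pi$ on $I$. The exponential bound follows as in (i).
\end{proof}

\section{Proof of Theorem \ref{th:barrier}}

Define
\begin{equation}\label{k}
\sigma=1-s_h\theta_*,\quad \rho=\frac\eta\sigma=\frac{\chi(\lambda+D)}{\lambda+\chi d},\quad
k=\begin{cases}\delta\,\dfrac{a+d}{a+D}&\text{if }a^2\geq dD,\\[2mm] \max(1,a/d)&\text{if }a^2<dD.\end{cases}
\end{equation}
The following lemma compares the infected strain with a wild strain whose incompatibility factor is frozen at $\sigma$.

\begin{lemma}\label{lem:key}
Let $V:[0,\infty)\to[0,\mu\beta]$ be measurable. Let $z,y$ solve
$$
z'=\sigma V-P(z),\qquad y'=\eta V-Q(y),\qquad z(0)=y(0)=0,
$$
and set $f(t)=\exp\int_0^tz$ and $g(t)=\exp\int_0^ty$.
\begin{itemize}
\item[(i)] One has $1\leq k<\rho$ and $g\leq Cf^k$ on $[0,\infty)$, with $C$ independent of $V$.
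\item[(ii)] If $a\geq D$ and $(y+D)g\leq D$ on $[0,T]$, then $g\leq f$ on $[0,T]$.
\end{itemize}
\end{lemma}

\begin{proof}
The idea is to use a combination of $y$ and $z$ whose derivative does not contain $V$. Set
$$
Y=y+\frac{a+D}2,\qquad Z=z+\frac{a+d}2,\qquad W=\rho Z-Y,\qquad U=Y-Z,
$$
and $h=\frac14\big((a-D)^2-\rho(a-d)^2\big)$. The equations give $-\min(a,D)\leq y\leq\lambda$ and $-\min(a,d)\leq z\leq C$. So $Y,Z\geq0$, and $W$ is bounded independently of $V$. We write $W_0=W(0)$, so that $W-W_0=\rho z-y$. Since $\rho\sigma=\eta$,
\begin{equation}\label{Wprime}
W'=Q(y)-\rho P(z)=Y^2-\rho Z^2-h=\frac{\rho}{\rho-1}\big(U^2-\Gamma(W)^2\big),
\end{equation}
where $\Gamma(W)=\sqrt{(W^2+(\rho-1)h)/\rho}$. The last equality comes from the identity $\rho U^2-W^2=(\rho-1)(Y^2-\rho Z^2)$. Moreover,
$$
y-kz=\frac{(\rho-k)U-(k-1)W}{\rho-1}-\frac{a+D-k(a+d)}2 .
$$
Let $\ell(W)$ be the right-hand side with $U$ replaced by $\Gamma(W)$. By \eqref{Wprime},
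\begin{equation}\label{ell}
\ell(W)=y-kz\quad\text{at every point $(y,z)$ with $Q(y)=\rho P(z)$ and $U\geq0$.}
\end{equation}

We check below that $1\leq k<\rho$, and that $\Gamma(W)>0$ and $\ell(W)\leq0$ along the solution. The inequality $U\leq\Gamma+(U^2-\Gamma^2)/(2\Gamma)$ and \eqref{Wprime} then give
$$
y-kz\leq\ell(W)+\frac{\rho-k}{2\rho}\,\frac{W'}{\Gamma(W)}.
$$
After integration,
\begin{equation}\label{main}
\log g(t)-k\log f(t)\leq\frac{\rho-k}{2\rho}\int_{W_0}^{W(t)}\frac{dw}{\Gamma(w)} .
\end{equation}
The right-hand side is bounded above, which proves (i).

\medskip\noindent\textit{The case $a^2\geq dD$.}
Here $\rho=\delta$, and
$$
k-1=\frac{(\delta-1)a}{a+D},\qquad \delta-k=\frac{(\delta-1)D}{a+D},\qquad W_0=\frac{(\delta-1)a}2 .
$$
Also $h=\frac14(\delta-1)(dD-a^2)$. With $\alpha=\sqrt{dD}/a\in(0,1]$, this gives
$$
\Gamma(W)=\sqrt{(W^2-W_m^2)/\delta},\qquad W_m=W_0\sqrt{1-\alpha^2}<W_0 .
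$$
By \eqref{Wprime}, $(\delta-1)W'\geq W_m^2-W^2$, so $W>W_m$ at all times. On $(W_m,\infty)$ the function $\Gamma$ is positive and concave, hence $\ell$ is concave. Applying \eqref{ell} at $(0,0)$ gives $\ell(W_0)=0$. Since $\Gamma(W_0)=(\delta-1)d/2$, we have $\Gamma'(W_0)=a/D$ and so $\ell'(W_0)=0$. Therefore $\ell\leq0$.

\medskip\noindent\textit{The case $a^2<dD$.}
Here $\chi=k^2<\delta$, and \eqref{k} gives $1\leq k\leq k^2<\rho<\delta$. Hence $h\geq\frac14(\delta-1)(dD-a^2)>0$. So $\Gamma$ is positive and convex on $\mathbb R$, and $\ell$ is convex.

We can write $P(z)=(z+a/k)(z+kd)$. It follows that the two points
$$
(y,z)=(-a,-a/k)\qquad\text{and}\qquad(y,z)=(\lambda,\lambda/k)
$$
satisfy $Q(y)=\rho P(z)$. At both points $Y,Z\geq0$ and $Y^2=\rho Z^2+h$, so $U>0$. Let $Y_\mp$ and $W_\mp$ be the corresponding values of $Y$ and $W$. By \eqref{ell}, $\ell(W_-)=\ell(W_+)=0$. Also $W_-<W_0<W_+$, because $\rho>k$. By convexity, $\ell\leq0$ on $[W_-,W_+]$.

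It remains to see that $W$ stays in this interval. We know that $Y\in[Y_-,Y_+]$. On that range the function $\widehat W(Y)=\sqrt{\rho(Y^2-h)}-Y$ increases from $W_-$ to $W_+$. Since $Z\geq0$, \eqref{Wprime} shows that $W'$ has the sign of $\widehat W(Y)-W$. So $[W_-,W_+]$ is invariant.

\medskip\noindent\textit{Proof of (ii).}
We are in the first case. On $[0,T]$ we have $g'\leq D(1-g)$. Hence $L=-\log g\geq0$ and $y\leq D(e^L-1)$.

Consider a time at which $f<g$. Then $\log g-k\log f\geq(k-1)L$. With $\Xi(W)=W+\sqrt{W^2-W_m^2}$, inequality \eqref{main} gives
$$
\log\frac{\Xi(W)}{\Xi(W_0)}\geq\frac{2\sqrt\delta\,(k-1)}{\delta-k}\,L=\frac{2L}\alpha .
$$
Now $\Xi(W_0)=(1+\alpha)W_0$, and $W=\frac12(\Xi+W_m^2/\Xi)$ increases with $\Xi$ for $\Xi>W_m$. By convexity of the exponential,
$$
W\geq W_0\Big(\frac{1+\alpha}2e^{2L/\alpha}+\frac{1-\alpha}2e^{-2L/\alpha}\Big)\geq W_0e^{2L}.
$$
Since $a\geq D$, we deduce
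$$
\delta z-y=W-W_0\geq\frac{(\delta-1)a}2(e^{2L}-1)\geq(\delta-1)D(e^L-1)\geq(\delta-1)y,
$$
that is, $z\geq y$. Thus $\log(f/g)$ starts at $0$ and is nondecreasing wherever it is negative. It is therefore never negative.
\end{proof}

\paragraph{Proof of (i).}
We may assume $F_i\not\equiv0$. Shift time so that $u=0$, $X\in\Omega$ and $c\geq\sigma$ for $t\geq0$. Apply Lemma \ref{lem:key} with $V=\mu B$. The functions $f$ and $g$ are the adult components of positive solutions of the linear cooperative systems
\begin{equation}\label{linear}
\begin{cases}e'=\sigma Bf-ae,\\ f'=\mu e-df,\end{cases}\qquad\qquad
\begin{cases}e'=\eta Bg-ae,\\ g'=\mu e-Dg.\end{cases}
\end{equation}
By linearity and comparison, $F_u\geq f/C$ and $F_i\leq Cg$. Hence $F_i\leq CF_u^k$.

\paragraph{Proof of (ii).}
If $\int_0^\infty B<\infty$, then $E'\leq BN-aE$ gives $E\to0$, and so $N\to0$.

Suppose now that $\int_0^\infty B=\infty$. We may assume $c\geq\sigma+\ep$ for some $\ep>0$. Let $z_\ep$ be defined like $z$, with $\sigma+\ep$ in place of $\sigma$. The difference $w=z_\ep-z$ is nonnegative and bounded, and
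$$
w'=\ep V-(z+z_\ep+a+d)w\geq\ep V-Cw .
$$
Hence $\int_0^\infty w=\infty$. By comparison, $F_u\geq C^{-1}f\exp\int_0^tw$. As $F_u$ is bounded, $f\to0$. Then $F_i\leq Cf^k\to0$, and $E_i\to0$ by its equation. \qed

\section{Proof of Theorem \ref{th:strain}}

\paragraph{Necessary conditions.}
If $\theta_*\geq1$, Theorem \ref{th:barrier}(i) applies to every solution and rules out replacement.

Next, let $s_h<1-\eta/\delta$, and suppose that replacement occurs with temporary $u$ and $v$. By Lemma \ref{lem:basic}, $X\to X_W$ and $B\to aD/(\eta\mu)$. Then $c\mu B\to(1-s_h)aD/\eta>ad$, and \eqref{riccati} shows that $F_u$ grows exponentially. This is a contradiction.

\paragraph{A periodic birth rate that separates the strains.}
Let $\theta_*<1$ and fix $\sigma'\in(1-s_h,\sigma)$. Consider the systems \eqref{linear}, with $\sigma'$ in place of $\sigma$ and $\tilde B=\beta/(1+\tilde n)$ in place of $B$. We claim that there is a positive, periodic, Lipschitz function $\tilde n$, with $\tilde n'\geq-(\delta_s-D)\tilde n$, for which their principal Floquet exponents satisfy
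\begin{equation}\label{floquet}
\Lambda_u<0<\Lambda_i .
\end{equation}

If $a^2\geq dD$, then $\sigma'<\eta/\delta$. Any constant $\tilde B$ slightly larger than $aD/(\eta\mu)$ is suitable.

Let $a^2<dD$. For $b\geq0$, let $\lambda_u(b)$ and $\lambda_i(b)$ be the largest roots of $P=\sigma'\mu b$ and $Q=\eta\mu b$. From the second case in the proof of Lemma \ref{lem:key},
$$
\lambda_i(0)=-a,\qquad\lambda_i(\beta)=\lambda,\qquad\lambda_u(0)=-a/k,\qquad\lambda_u(\beta)<\lambda/k .
$$
Take $\varphi$ slightly larger than $a/(a+\lambda)$. Then take $0<b_0<b_1<\beta$, with $b_0$ close to $0$ and $b_1$ close to $\beta$. The averages $m_j=\varphi\lambda_j(b_1)+(1-\varphi)\lambda_j(b_0)$, $j\in\{u,i\}$, satisfy $m_u<0<m_i$.

Let $\tilde B$ equal $b_1$ during a time $\varphi T$ and $b_0$ during a time $(1-\varphi)T$. Join the corresponding values of $\tilde n$ by exponential arcs of rates $\pm(\delta_s-D)$, and repeat periodically. The lengths of the arcs do not depend on $T$. On each plateau, the matrices of \eqref{linear} have positive eigenvectors. So the monodromy matrix of system $j$ sends $(1,1)$ to a vector between $C^{-1}e^{m_jT}(1,1)$ and $Ce^{m_jT}(1,1)$, with $C$ independent of $T$. This gives \eqref{floquet} for large $T$.

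From now on we impose $n(t)=\min(t,1)\,\tilde n(t)$, which Lemma \ref{lem:basic}(ii) allows. In both cases $\tilde B\geq b_0$ for some $b_0>0$.

\paragraph{The release of infected mosquitoes.}
First take a constant $u=\bar U$. For large $t$ we have $F_i\geq\bar U/(2D)$, and $x=1-E/K$ satisfies
$$
x'\leq a-\frac{\eta b_0\bar U}{2DK}\,x .
$$
Fix $\bar U$ so large that $\limsup x<\min\big(\frac14,\frac{ad}{\mu\beta}\big)$. Then $\limsup\mu B<ad$, and $(E_u,F_u)\to0$. We stop this release at a large time $T_1$. At that time $E_i\geq K/2$ and $F_i\geq\bar U/(2D)$, while $(E_u,F_u)$ is as small as we wish.

\paragraph{After the release.}
Choose $\ep\in(0,1/2)$ such that $\Lambda_i$ stays positive when $\tilde B$ is multiplied by $1-2\ep$. Let $(\bar e,\bar g)$ be the periodic factor of the corresponding positive Floquet solution. Scale it so that $\bar e\leq\ep K$ and $\bar g\leq\bar U/(2D)$. It is then a subsolution of
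$$
e'=\eta\tilde B\,(1-\ep-e/K)_+\,g-ae,\qquad g'=\mu e-Dg .
$$
For $t\geq T_1$, as long as $E_u\leq\ep K$ and $c\leq\sigma'$, comparison gives
$$
F_i(t)\geq\min\bar g>0,\qquad |(E_u,F_u)(t)|\leq Ce^{\Lambda_u(t-T_1)}|(E_u,F_u)(T_1)|,
$$
with $C$ independent of $T_1$. Recall that $c=1-s_h+s_hF_u/N$. For large $T_1$, these bounds keep $E_u<\ep K$ and $c<\sigma'$. They therefore hold for all $t\geq T_1$, and replacement occurs. \qed

\section{Proof of Theorem \ref{th:undo}}

\paragraph{Proof of (ii).}
Here $a<d$, and $\mathcal O_\pi$ is the set where $y\geq-a$, $r_F\leq r$ and $r_E\leq\xi(-a)r$. These inequalities are strict at $X_W$. By \eqref{ybounds} and Lemma \ref{lem:cone}(i) with $\zeta=-a$, the set is invariant. If $v$ is temporary, then $\inf B>0$, so $r_E,r_F\to0$. Lemma \ref{lem:basic}(iii) gives $X\to X_W$. The same argument applies to a solution that enters $\mathcal O_\pi$ at a later time.

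\paragraph{A suppression campaign.}
For (i) and for later use, consider the ratio
\begin{equation}\label{campaign}
n(t)=e^{at}-1\quad\text{on }[0,T].
\end{equation}
It is admissible by Lemma \ref{lem:basic}(ii). It gives $B\leq\beta e^{-at}$ and $\int_0^TB\leq\beta/a$.

Let $\zeta\in(-\min(a,D),0)$. Choose $T_0\geq0$ such that $\eta\mu\beta e^{-aT_0}\leq Q(\zeta)/2$ and $\mu\beta e^{-aT_0}<ad$, and put
$$
T=T(\zeta)=T_0+2\int_\zeta^\infty\frac{dy}{Q(y)} .
$$
Keep $n$ constant after $T$. For $t\geq T_0$ we have $y'\leq-Q(y)/2$ whenever $y\geq\zeta$. Hence $y\leq\zeta$ for $t\geq T$, whatever the initial state. Suppose that
\begin{equation}\label{cond}
\min(r_E,r_F)(T)\geq\frac{1-\pi}\pi\quad\text{for some }\pi\in(0,1)\text{ with }\pi<\vartheta(\zeta).
\end{equation}
Then $r_E,r_F\to\infty$ by Lemma \ref{lem:cone}(ii). Fix $\pi'\in(0,1)$ with $\pi'<\vartheta(\lambda)$. Stop the release at a time $T'\geq T$ at which $r_E,r_F\geq(1-\pi')/\pi'$. Afterwards $y\leq\lambda$ and $\inf B>0$, so Lemma \ref{lem:cone}(ii) again gives $r_E,r_F\to\infty$. By Lemma \ref{lem:basic}(iii), $X\to X_U$. It is thus enough to obtain \eqref{cond} for one value of $\zeta$. Note that $\vartheta(\zeta)\to\theta^*$ as $\zeta$ decreases to $-\min(a,D)$.

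\paragraph{Proof of (i) for $a>a_c$.}
Since $\theta^*>1$, we can choose $\zeta$ with $\vartheta(\zeta)\geq1$. Then \eqref{cond} holds with $\pi$ close to $1$, and $T$ does not depend on the initial state.

On $[T,T']$ we have $E'\leq\beta e^{-aT}N-aE$ and $N'\leq\mu E-dN$, so $E+N\leq Ce^{-\kappa(t-T)}$. On $[0,T']$ we have $\gamma v=(nN)'+\delta_snN\leq C(E+N)$. The constants depend only on the parameters and on a bound for $N(0)$. This bounds the rate and the stock.

\paragraph{Proof of (i) for $a=a_c$.}
The following estimate holds whenever $a<D$. By \eqref{ybounds}, $y+D\geq\kappa_0:=D+\min(y(0),-a)>0$. Let $m$ solve
$$
m'=-\frac{\mu B}{\kappa_0}\,\frac m{1+m},\qquad m(0)=m_0:=\min(r_E,r_F)(0).
$$
Since $c-\eta\geq-1/(1+r_F)$, the pair $(m,m)$ is a subsolution of \eqref{ratios}. Hence, for every $T$,
\begin{equation}\label{loss}
\min(r_E,r_F)(T)\geq r_0:=\max\big(m_0e^{-A},\,m_0-A\big),\qquad A=\frac{\mu\beta}{a\kappa_0}.
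\end{equation}
As $r_0$ does not depend on $T$, condition \eqref{cond} holds for $\zeta$ close to $-a$ provided that
\begin{equation}\label{cond2}
\frac1{1+r_0}<\theta^* .
\end{equation}
If $a=a_c$, then $\theta^*=1$ and \eqref{cond2} is automatic. \qed

\section{Proof of Theorem \ref{th:norescue}}

Here $\theta_*=\theta$ and $\sigma=\eta/\delta$. Let $q<\theta$ and $r=(1-q)/q$. At $t=0$ we have $r_F=r$, $r_E=r/\delta$ and $y=z=0$. Let $T\geq0$ be maximal such that $r_F\geq r$ on $[0,T]$, and suppose that $T<\infty$.

On $[0,T]$ we have $c>\eta/\delta$ and $c\,r_F>\eta r/\delta$. By continuity, both inequalities hold on $[0,T']$ for some $T'>T$. The first equation of \eqref{ratios} then gives $r_E\geq r/\delta$ on $[0,T']$. On this interval,
$$
E_i'\leq\eta\beta\Big(1-\frac{(1+r/\delta)E_i}K\Big)_+F_i-aE_i,\qquad F_i'=\mu E_i-DF_i .
$$
The point $(E_i,F_i)(0)$ is an equilibrium of the corresponding cooperative system. Hence $E_i\leq E_i(0)$ on $[0,T']$.

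Apply Lemma \ref{lem:key} with $V=\mu B$. We have $g=F_i/F_i(0)$, and so
$$
(y+D)g=\mu E_i/F_i(0)\leq D .
$$
Part (ii) of the lemma gives $g\leq f$ on $[0,T']$. Since $c\geq\sigma$, comparison gives $f\leq F_u/F_u(0)$. Thus $r_F\geq r$ on $[0,T']$, which contradicts the choice of $T$.

So $p\leq q$ at all times, and the infection is lost by Theorem \ref{th:barrier}(ii). The bound for $q=\theta$ follows by continuous dependence on the initial state. \qed

\section{Proof of Theorem \ref{th:window}}

The symbol $o(1)$ refers to the limit $(\eta,\delta)\to(1,1)$, and is uniform in $q$. Near this limit \eqref{H} holds, and $\theta_*=\vartheta(\lambda)$. Since $\theta^*\to0$, we also have $\theta<1$ and $a<a_c$. Write
$$
r_q=\frac{1-q}q,\qquad \xi_a=\xi(-a)=\frac{d-a}{D-a}.
$$
Then $\delta\xi_a\leq1$ and $\delta\xi_a\to1$. Initially $r_F=r_q$, $r_E=r_q/\delta$ and $y=z=0$. By \eqref{riccati}, $-a\leq y\leq\lambda$ and $z\geq-a$ at all times.

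\paragraph{Proof of (ii).}
Let $q\leq(1-\omega)\theta^*$. In \eqref{loss}, $A$ stays bounded and $1+r_0\geq1/(\delta q)-A$. As $q\to0$, we get $1/(1+r_0)\leq(1+o(1))q<\theta^*$. This is \eqref{cond2}, so some temporary $v$ gives $X\to X_U$.

Let $q\geq(1+\omega)\theta^*$. Put $r=r_q/(\delta\xi_a)$ and $\pi=1/(1+r)$. Then $\pi\geq\delta\xi_aq>\theta^*$ and $X^q\in\mathcal O_\pi$, so Theorem \ref{th:undo}(ii) applies.

\paragraph{Proof of (i): loss of the infection.}
Let $q\leq(1-\omega)\theta_*$ and $\pi=1/(1+r_q/\delta)$. Then $\pi\leq\delta q<\theta_*$. Lemma \ref{lem:cone}(ii) with $\zeta=\lambda$ gives $p\leq\pi$ at all times, and Theorem \ref{th:barrier}(ii) applies.

\paragraph{Proof of (i): choice of the rescuing campaign.}
Let $q\geq(1+\omega)\theta_*$, and let $\lambda_0>0$ be the limit of $\lambda$. Fix $\zeta\in(0,\lambda_0)$ with $(\lambda_0+d)/(\zeta+d)<1+\omega/2$. We have $s_h\vartheta(\zeta)=1-\eta+\eta(D-d)/(\zeta+D)$. Hence, near the limit,
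\begin{equation}\label{zeta}
\vartheta(\zeta)\leq\frac{\lambda+D}{\zeta+D}\,\theta_*\leq\Big(1+\frac\omega2\Big)\theta_* .
\end{equation}
Fix also $\ep\in(0,1)$ and $\kappa_1>0$ such that $b=\beta(1-\ep)/(1+\ep)$ satisfies $\eta\mu b\geq Q(\zeta)+\kappa_1$ near the limit.

We use the ratio \eqref{campaign} on $[0,T]$, with $T$ large, and take $v=0$ afterwards. Let $t_1>T$ be the time at which $n$ has decreased to $\ep$. By Lemma \ref{lem:basic}(i), $n(t)\geq\ep e^{(\delta_s-D)(t_1-t)}$ on $[T,t_1]$. With $t_2=t_1+(\zeta+a)/\kappa_1$, we obtain
\begin{equation}\label{intB}
\int_0^{t_2}B\leq\frac\beta a+\frac{\beta}{\ep(\delta_s-D)}+\frac{\beta(\zeta+a)}{\kappa_1}\leq C,
\end{equation}
where $C$ is independent of $T$, $q$, $\eta$ and $\delta$.

\paragraph{The rebound is long.}
Since $y,z\geq-a$, we have $N\leq\mu E/(d-a)$. Therefore $E'\leq\big(\frac{\mu B}{d-a}-a\big)E$. By \eqref{intB},
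$$
E(t)\leq Ce^{-aT+C(t-t_1)}\qquad\text{for }t\geq t_1 .
$$
So $E\leq\ep K$ on an interval $[t_1,t_3]$ whose length tends to infinity with $T$. On this interval $B\geq b$, and $y'\geq\kappa_1$ whenever $y\leq\zeta$. Hence $y\geq\zeta$ on $[t_2,t_3]$.

\paragraph{Little frequency is lost before the rebound.}
Let
$$
m(t)=\frac{r_q}{\delta\xi_a}\exp\Big(\frac{\mu(1-\eta\xi_a)}{d-a}\int_0^tB\Big).
$$
As $y\geq-a$ and $c\leq1$, the pair $(\xi_am,m)$ is a supersolution of \eqref{ratios}. It lies above $(r_E,r_F)$ at $t=0$. Since $1-\eta\xi_a\to0$, \eqref{intB} gives $m(t_2)\leq r$ for some $r=(1+o(1))r_q$ independent of $T$. By \eqref{zeta},
$$
\pi:=\frac1{1+r}\geq(1-o(1))\,q>\vartheta(\zeta).
$$

\paragraph{Conclusion.}
Fix $(\eta,\delta)$ close enough to $(1,1)$. Since $\xi_a\leq\xi(\zeta)$, Lemma \ref{lem:cone}(i) applies on $[t_2,t_3]$, with constants independent of $T$. So $r_E(t_3)$ and $r_F(t_3)$ tend to $0$ as $T\to\infty$. Given $\pi'\in(\theta^*,1)$, we thus have $X(t_3)\in\mathcal O_{\pi'}$ for large $T$. The proof of Theorem \ref{th:undo}(ii) then shows that $X\to X_W$. \qed

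\end{document}
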